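# Must a convergent instrumental goal increase power?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power-seeking theorems give conditions under which agents with most final goals will choose the more powerful of two positions. This paper asks the converse question: if we can predict an agent's choice without knowing its goals, must it be choosing power? In Tarsney's decision-tree framework, the answer depends on how much is at stake. With $n$ possible outcomes, there is a threshold of order $1/\log n$, measured as a fraction of the value of absolute power. Above the threshold, every convergent preference increases one explicit numerical measure of power. Below it, convergent preferences can follow any finite asymmetric pattern, including cycles supported by arbitrarily large majorities, so they need not increase any numerical quantity.

## 1 Introduction

A familiar argument for catastrophic risk from artificial intelligence begins with *instrumental convergence*. Some things, such as survival, resources and information, serve so many purposes that we can expect an agent to pursue them even when we have no idea what it ultimately wants (Omohundro, 2008; Bostrom, 2012). These things are usually grouped together as *power*, and the worry is that capable agents will pursue power at our expense (Carlsmith, 2022).

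Formal work on this argument has mostly run in one direction. One defines a sense in which one position is more powerful than another, and then shows that most agents prefer it. Turner et al. (2021) do this for Markov decision processes with certain symmetries. Turner and Tadepalli (2022) extend the method to other decision procedures and to larger majorities. Tarsney (2025) works with arbitrary finite decision trees, and counts a goal as convergent when it is favored under *every* distribution over utility functions that expresses ignorance. He shows that enlarging one's set of available lotteries is convergent in this sense, but that no complete ranking of trees is. Gallow (2024) and Thorstad (2024, 2026) dispute how much arguments of this general kind establish.

These results leave open whether power has any special place among convergent goals. Tarsney suggests in a footnote (2025, n. 5) that all plausible convergent goals might be forms of power or contributors to it. But his definition of convergence makes no reference to power, so it lets us pose a precise question that, as far as I know, has not been studied. Take *all* the comparisons that pass his test. Is there a single quantity that they all increase, and does it deserve to be called power?

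The answer turns on how much agents would pay to get their way. Let $n$ be the number of outcomes, and measure an agent's stake in a choice as a fraction of what absolute power would be worth to it. I will define a measure, *harmonic power*, that runs from 0 (no control) to 1 (absolute power), and prove three things.

1. No convergent goal, even in Tarsney's weakest sense, can cost more than $4/\log_2 n$ of harmonic power.
2. Every convergent preference with a stake above $4/\log_2 n$ strictly increases harmonic power.
3. This threshold is optimal up to a constant factor, among all possible measures. At stakes of order $1/\log n$, convergent preferences can cycle, with each step favored by 99% of agents under every admissible distribution.

In §2 I recall the framework, and in §3 I add stakes to it. The first two claims are proved in §4. In §5 I explain why more familiar measures of power won't serve. The third claim is the subject of §6, with its main construction in an appendix. §7 describes what remains open. All of this concerns what follows from ignorance about an agent's goals. Whether we will be that ignorant about real AI systems is a separate matter.

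## 2 Setup

I use Tarsney's definitions, though none of his results. There is a finite set $\mathbb O$ of $n\ge 3$ outcomes. A *tree* is a finite decision tree, made of choice nodes and chance nodes, with outcomes at its leaves. The set of lotteries that an agent can obtain in tree $t$ by some strategy is $\mathcal L(t)$. An agent with utility function $u$ values $t$ at
$$u(t)=\max_{l\in\mathcal L(t)}u(l),$$
where $u(l)$ is expected utility. I write $ps+(1-p)t$ for a chance node leading to $s$ with probability $p$ and to $t$ otherwise. Its value is $p\,u(s)+(1-p)\,u(t)$.

By a *prior* I will always mean a distribution over utility functions $u:\mathbb O\to[0,1]$ that meets three conditions:

- It is *symmetric*: invariant under permutations of the outcomes.
- It is *regular*: every set of positive Lebesgue measure has positive probability.
- It is *almost surely non-uniform*: constant functions have probability zero.

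A *random agent* draws its utility function from a prior, maximizes expected utility, and breaks ties uniformly at random. A relation on trees is *weakly instrumentally convergent* if, whenever it ranks $s$ over $t$, a random agent offered the two chooses $s$ with probability at least $1/2$, whatever the prior. It is *strictly* convergent if that probability always exceeds $1/2$.

Two trees will serve as benchmarks. In $\top$ the agent picks any outcome it likes, which is absolute power. In $\bot$ it has no choice and receives the uniform lottery. Writing $\bar u$ for the mean of $u$ over outcomes, the *value of absolute power* is
$$\sigma(u)=u(\top)-u(\bot)=\max u-\bar u .$$
It is positive whenever $u$ is non-constant.

## 3 Convergence and stakes

Without some qualification, the answer to our question is no. Condorcet's voting paradox can be made to arise under all priors at once.

**Proposition 1.** *There is a strictly instrumentally convergent relation with $t_1\succ t_2\succ t_3\succ t_1$.*

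*Proof.* Fix three outcomes. In each tree, chance blocks one of them and the agent picks between the other two. The blocking probabilities are:

| | $o_1$ | $o_2$ | $o_3$ |
|---|---|---|---|
| $t_1$ | 1/15 | 5/15 | 9/15 |
| $t_2$ | 6/15 | 7/15 | 2/15 |
| $t_3$ | 8/15 | 3/15 | 4/15 |

An agent with a unique favorite among the three outcomes prefers the tree that is less likely to block it. Any other agent is indifferent among the trees. Each of the three comparisons is won in two of the three columns. By symmetry, it is therefore won with probability $\frac12+\frac\theta6$, where $\theta$ is the probability of having a unique favorite. By regularity, $\theta>0$. ∎

No measure of power increases all the way around a cycle. But this example is a weak reason to separate convergence from power. When $n$ is large, there are priors under which almost every agent is indifferent among these trees. We care about convergent goals because agents may accept costs to attain them, so we should ask about preferences that are reliably worth something.

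> **Convergence at a stake.** For $0<q<1$ and $\delta\ge0$, write $s\trianglerighteq_{q,\delta}t$ iff, under every prior,
> $$\Pr\big[\,u(s)-u(t)\ge\delta\,\sigma(u)\,\big]\ge q .$$

I call $q$ the *share* and $\delta$ the *stake*. The inequality inside the brackets describes a choice. With $p=\delta/(1+\delta)$, it says that the agent weakly prefers $(1-p)s+p\bot$ to $(1-p)t+p\top$. That is, it would take $s$ even if $s$ carried a risk $p$ of losing all control, while $t$ carried a chance $p$ of absolute power. Any weakly convergent relation that ranks $s$ over $t$ gives $s\trianglerighteq_{1/2,\,0}t$.

We can replace the quantification over priors with something simpler. A *shuffle* of a utility function $v$ is the result of applying a uniformly random permutation to its values. Counting over such permutations is the method of Turner et al. (2021).

**Lemma 1.** *$s\trianglerighteq_{q,\delta}t$ iff, for every non-constant $v$, a shuffle $u$ of $v$ satisfies $u(s)-u(t)\ge\delta\sigma(u)$ with probability at least $q$.*

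*Proof.* Shuffling a draw from a prior leaves its distribution unchanged. This gives the "if" direction.

Conversely, let $u$ be a shuffle of $v$, and let $w$ be independent and uniform on $[0,1]^{\mathbb O}$. Take $w$ with probability $\varepsilon$, and $(1-\varepsilon)u+\varepsilon w$ otherwise. This defines a prior, which converges weakly to the distribution of $u$ as $\varepsilon\to0$. The inequality defines a closed set, so its probability in the limit is still at least $q$. ∎

The lemma also explains why the unit is $\sigma(u)$ rather than the range of $u$. Shuffle the function that is 0 at one outcome and 1 elsewhere. For any tree $t$, the mean of $1-u(t)$ is at most $1/n$. By Markov's inequality, stakes measured against the range could never exceed $1/(qn)$, even for the choice between $\top$ and $\bot$.

## 4 Do convergent goals increase power?

For an event $E\subseteq\mathbb O$, let $\rho_t(E)$ be the greatest probability that the agent can give to $E$ in tree $t$. Let $\rho_k(t)$ be the average of $\rho_t(E)$ over events with exactly $k$ outcomes. Any fixed lottery gives these events average probability $k/n$. So for $1\le k<n$, the quantity
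$$c_k(t)=\frac{\rho_k(t)-k/n}{1-k/n}$$
lies in $[0,1]$. Call it the agent's *control at scale $k$*. It says how much better than chance the agent is at hitting a target of that size.

> **Harmonic power.** With $H_j=1+\frac12+\dots+\frac1j$,
> $$\operatorname{Pow}(t)=\frac1{H_{n-1}}\sum_{k=1}^{n-1}\frac{c_k(t)}{k}.$$

The weights give roughly equal importance to each order of magnitude. Targets of 10 to 100 outcomes count about as much as targets of 1,000 to 10,000.

This quantity has the properties we should want in a measure of power. It is unchanged by relabeling outcomes, and it never falls when more lotteries become available. It is 0 when only one lottery is available and 1 for absolute power. The power of a chance node is the expected power of its branches. A free choice among $a$ particular outcomes works out to $H_{a-1}/H_{n-1}$, or roughly $\log a/\log n$.

Let $h(q)=-q\ln q-(1-q)\ln(1-q)$, and let $x^+=\max(x,0)$.

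**Proposition 2.** *If $s\trianglerighteq_{q,\delta}t$, then*
$$\sum_{k=1}^{n-1}\frac1k\Big(\delta-\big(c_k(s)-c_k(t)\big)\Big)^{+}\le\frac{2h(q)}{q}.\tag{1}$$
*Consequently,*
$$\operatorname{Pow}(s)-\operatorname{Pow}(t)\ge\delta-\frac{2h(q)}{q\ln n}.\tag{2}$$
*For $q=1/2$, the right side of (2) is $\delta-4/\log_2 n$.*

The idea is to look at *all-or-nothing* agents, who assign utility 1 to the outcomes in some event $E$ and 0 to the rest. Such an agent values $t$ at $\rho_t(E)$. If agents with targets of a given size disagree substantially about a tree, then its average value must rise substantially when the targets grow by a constant factor. But that value can rise by only 1 in total, and there are about $\log n$ scales. So at most scales these agents nearly agree, and their votes must then follow average control.

The next lemma makes this precise. It is an integrated form of the inequality of Moore and Shannon (1956), for which I give the covariance proof that goes back to Esary and Proschan (1963). The same phenomenon underlies the existence of thresholds for monotone properties (Bollobás and Thomason, 1987). Put $\psi_q(z)=\min(z,q)-qz$. This function is concave and nonnegative on $[0,1]$, and vanishes at both ends.

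**Lemma 2.** *Let $\mathcal F$ be a family of events that is closed under supersets, contains $\mathbb O$, and omits $\varnothing$. Let $\mu_k$ be the fraction of $k$-element events that lie in $\mathcal F$. Then*
$$\sum_{k=1}^{n-1}\frac{n}{k(n-k)}\,\psi_q(\mu_k)\le h(q).$$

*Proof.* Form $E$ by including each outcome independently with probability $\alpha$, and let $f(\alpha)=\Pr[E\in\mathcal F]$. Differentiating gives
$$\alpha(1-\alpha)f'(\alpha)=\operatorname{Cov}\big(\mathbf 1_{\mathcal F}(E),|E|\big).$$
Both $\mathbf 1_{\mathcal F}(E)$ and $|E|-\mathbf 1_{\mathcal F}(E)$ are nondecreasing in $E$. Nondecreasing functions of independent variables have nonnegative covariance (Harris, 1960). Hence
$$\alpha(1-\alpha)f'(\alpha)\ge f(\alpha)\big(1-f(\alpha)\big).\tag{3}$$

By Jensen's inequality,
$$\sum_{k=1}^{n-1}\binom nk\alpha^k(1-\alpha)^{n-k}\,\psi_q(\mu_k)\le\psi_q\big(f(\alpha)\big).$$
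Divide by $\alpha(1-\alpha)$ and integrate over $(0,1)$. The left side becomes the sum in the lemma, since
$$\binom nk\int_0^1\alpha^{k-1}(1-\alpha)^{n-k-1}\,d\alpha=\frac n{k(n-k)}.$$
By (3) and the substitution $z=f(\alpha)$, the right side becomes at most
$$\int_0^1\frac{\psi_q(z)}{z(1-z)}\,dz=\int_0^q\frac{1-q}{1-z}\,dz+\int_q^1\frac qz\,dz=h(q).\qquad∎$$

*Proof of Proposition 2.* Fix $k$, and let $E$ be a uniformly random $k$-element event. Put $X=\rho_s(E)$ and $Y=\rho_t(E)$. The indicator of $E$ is a shuffle with $\sigma=(n-k)/n$. By Lemma 1, the event
$$G=\{X-Y\ge\delta(n-k)/n\}$$
has probability at least $q$. Let $g=q\mathbf 1_G/\Pr[G]$. Then $0\le g\le1$, $\mathbb E g=q$, and $\mathbb E[g(X-Y)]\ge q\delta(n-k)/n$.

For every $y$ we have $\mathbb E[g\mathbf 1_{X>y}]\le\min(\Pr[X>y],q)$. Integrating over $y$ gives
$$\mathbb E[gX]-q\,\mathbb EX\le D_k:=\int_0^1\psi_q\big(\Pr[X>y]\big)\,dy .$$
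The same argument, applied to $1-g$ and $Y$, gives
$$q\,\mathbb EY-\mathbb E[gY]\le D_k':=\int_0^1\psi_{1-q}\big(\Pr[Y>y]\big)\,dy .$$
Add these, and use $\mathbb EX-\mathbb EY=(c_k(s)-c_k(t))(n-k)/n$. Since $D_k+D_k'\ge0$, we obtain
$$\frac qk\Big(\delta-\big(c_k(s)-c_k(t)\big)\Big)^+\le\frac n{k(n-k)}\,(D_k+D_k').$$

For each $y\in[0,1)$, the families $\{E:\rho_s(E)>y\}$ and $\{E:\rho_t(E)>y\}$ satisfy the hypotheses of Lemma 2. So the right side, summed over $k$, is at most $h(q)+h(1-q)=2h(q)$. This proves (1). For (2), drop the positive parts, divide by $H_{n-1}$, and use $H_{n-1}\ge\ln n$. ∎

Three consequences are worth drawing out.

First, the case $\delta=0$ is a result about Tarsney's original definition. If *any* weakly convergent relation ranks $s$ over $t$, then
$$\operatorname{Pow}(s)\ge\operatorname{Pow}(t)-4/\log_2 n .$$
When outcomes are the possible answers to a thousand independent yes-or-no questions, the permitted loss is 0.004. Giving up a substantial amount of power is never a convergent goal.

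Second, above the threshold, gains accumulate. A sequence of $r$ steps, each convergent with share $1/2$ and stake $\delta$, raises harmonic power by at least $r(\delta-4/\log_2n)$. So these preferences cannot cycle. This is compatible with Tarsney's incompleteness theorem, which says that no complete ranking is *sufficient* for convergence. Here a complete ranking supplies a *necessary* condition.

Third, the gain in power is spread across scales. By (1), the scales at which $s$ fails to give more control than $t$ satisfy $\sum 1/k\le 2h(q)/(q\delta)$. This bound does not depend on $n$, while the total weight of all scales grows like $\ln n$. In a large outcome space, a convergent preference with a fixed positive stake is a preference for greater control at nearly every order of magnitude.

## 5 Why harmonic weights?

Measuring power by averaging over goals is not new. Turner et al. (2021) use average attainable value, and harmonic power is a rescaled average of that kind. Tarsney (2025, §5) considers the unweighted average of $\rho_t(E)$ over all events. Heitzig and Potham (2026) give axioms for aggregating abilities to attain goals. What matters for Proposition 2 is *which* average we take.

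The two most obvious averages fail. Let $A$ yield $o_1$ for certain, and let $A'$ offer a choice between $o_1$ and $o_2$. Put
$$s=\tfrac14\top+\tfrac34A,\qquad t=\tfrac14\bot+\tfrac34A'.$$
Whenever $u(o_1)\ge u(o_2)$, we have $u(s)-u(t)=\sigma(u)/4$. So $s\trianglerighteq_{1/2,\,1/4}t$ for every $n$.

Now average over utilities that are independent and uniform on $[0,1]$. The mean of $u(s)-u(t)$ is less than $\frac14\cdot\frac12-\frac34\cdot\frac16=0$. Tarsney's average corresponds to assigning utilities by fair coin flips, and there the mean is less than $\frac14\cdot\frac12-\frac34\cdot\frac14<0$. By either measure, this high-stakes convergent preference is a preference for *less* power.

The same trouble affects any measure that puts much weight on a narrow range of scales.

**Proposition 3.** *Let $\Phi(t)=\sum_{k=1}^{n-1} w_kc_k(t)$, where the weights are nonnegative and sum to 1. Suppose that, for some integer $j\ge1$, the scales $j\le k\le2j$ have total weight $W>0$. Then there are trees with $s\trianglerighteq_{1/2,\,W/19}t$ and $\Phi(s)<\Phi(t)$.*

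*Proof.* Let $a=\max(1,\lfloor n/(4j)\rfloor)$, and take disjoint sets $S$ and $S'$ of $a$ outcomes each. Let $A$ be a free choice from $S$, and $A'$ a free choice from $S\cup S'$. For a random $k$-element event $E$,
$$c_k(A')-c_k(A)=\frac{\Pr[E\text{ misses }S\text{ and meets }S']}{1-k/n}\ge0 .$$

I claim that this exceeds $1/18$ when $j\le k\le2j$. If $j>n/4$, then $a=1$, and the expression equals $k/(n-1)>1/4$. Otherwise $n/(8j)\le a\le n/(4j)$. Then $E$ misses $S$ with probability at least $1-ak/n\ge1/2$. Given that it does, it meets $S'$ with probability at least $1-e^{-ak/n}\ge1-e^{-1/8}>1/9$. This proves the claim.

Put $\delta=W/19$, $s=\delta\top+(1-\delta)A$ and $t=\delta\bot+(1-\delta)A'$. By symmetry, $u(A)=u(A')$ with probability at least $1/2$, so $s\trianglerighteq_{1/2,\delta}t$. But
$$\Phi(s)-\Phi(t)<\delta-(1-\delta)W/18\le0.\qquad∎$$

So a weighting that matches the threshold in Proposition 2 can give only $O(1/\log n)$ of its weight to each doubling of scale. There are only about $\log_2n$ doublings, and harmonic weights divide the total nearly evenly among them.

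## 6 At lower stakes, any pattern is possible

Proposition 3 concerns one family of measures. Might some quite different measure, such as the volume of $\mathcal L(t)$, track convergent preferences down to much smaller stakes? For all that Proposition 1 shows, requiring any positive stake might be enough to eliminate cycles.

The next result rules this out. At stakes of order $1/\log n$, random agents can be made to imitate any electorate, by trees that work for all priors simultaneously.

**Proposition 4.** *Let $R_1,\dots,R_K$ be strict rankings of $\{1,\dots,r\}$, with $K\ge2$ and repetitions allowed, and let $0<\varepsilon<1$. There is a $\gamma>0$ such that, for all sufficiently large $n$, there are trees $t_1,\dots,t_r$ and disjoint sets $G_1,\dots,G_K$ of utility functions with these properties:*

1. *Under every prior, each $G_i$ has probability at least $(1-\varepsilon)/K$.*
2. *If $u\in G_i$ and $R_i$ ranks $a$ above $a'$, then $u(t_a)-u(t_{a'})\ge\gamma\,\sigma(u)/\ln n$.*

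The proof is in the appendix. As in Proposition 1, each tree blocks one of several options at random, so that an agent's ranking of the trees depends on its favorite option. The difficulty is to design a fixed number of options among which nearly every agent has a *clear* favorite. The same options must work for agents who care about reaching one outcome, agents who care about avoiding one, and everyone in between.

We can now locate the threshold. Let $\delta^*(n,q)$ be the infimum of the stakes $\delta>0$ for which *some* real-valued function $\Phi$ on trees satisfies $\Phi(s)>\Phi(t)$ whenever $s\trianglerighteq_{q,\delta}t$. The function need not resemble power in any way.

**Proposition 5.** *For every $q\in(0,1)$ there is a $\gamma_q>0$ such that, for all sufficiently large $n$,*
$$\frac{\gamma_q}{\ln n}\le\delta^*(n,q)\le\frac{2h(q)}{q\ln n}.$$
*Moreover, for every asymmetric relation on a finite set, there are $q>1/2$ and $\gamma>0$ such that, for all sufficiently large $n$, the relation is isomorphic to the restriction of $\trianglerighteq_{q,\,\gamma/\ln n}$ to some set of trees.*

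*Proof.* The upper bound follows from Proposition 2, with $\Phi=\operatorname{Pow}$.

For the lower bound, choose $K\ge3$ and $\varepsilon$ so that $(1-\varepsilon)(K-1)/K\ge q$. Apply Proposition 4 to the $K$ cyclic rotations of the ranking $1,2,\dots,K$. Each $a$ is ranked above $a+1$ (modulo $K$) in all but one rotation. So the trees form a cycle with share $q$ and stake $\gamma/\ln n$, and hence at every smaller stake. No function increases at every step of a cycle.

Finally, by McGarvey's (1953) theorem, every finite asymmetric relation is the strict majority relation of some list of $K\ge2$ strict rankings. Apply Proposition 4 with $\varepsilon=1/(4K)$, and put $q=\frac12+\frac1{4K}$. If a strict majority of the rankings put $a$ above $a'$, then $t_a$ is preferred to $t_{a'}$ by the required stake with probability at least $\frac12+\frac1{2K}-\varepsilon=q$. Otherwise that probability is at most $(1+\varepsilon)/2<q$. ∎

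Thus no fixed majority, however large, guarantees that convergent preferences lead anywhere. A fixed positive stake does guarantee it once the outcome space is large enough, even if we require only a small share of agents to be willing to pay. And where these preferences lead is toward greater harmonic power.

## 7 Conclusion

The suggestion that all convergent goals come down to power is correct for goals with enough at stake, and we have found how much is enough, up to a constant factor. Three questions remain.

First, the constants in Proposition 5 are far apart. I do not know whether $\delta^*(n,q)\ln n$ converges, or whether harmonic power achieves the best constant. Nor is it the only measure with a threshold of the right order: by (1), any weights within a constant factor of the harmonic ones will do.

Second, I have measured stakes against absolute power, which is a demanding standard. Proposition 2 says most about agents whose options differ by an appreciable fraction of total control. Many ordinary choices will fall below the threshold, and for them Proposition 4 is the more relevant result. It warns that a behavior shared by agents with almost all final goals need not be a step toward accumulating anything.

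Third, the argument uses the full breadth of Tarsney's notion of ignorance, which includes ignorance about how hard the agent is to please. Knowing how an agent was trained might exclude some priors. More comparisons would then count as convergent, and they might have less to do with power. The proof of Proposition 2 needs only that we cannot exclude all-or-nothing agents with randomly placed targets of any given size. It would be useful to know what replaces it when we can.

## A Appendix: Proof of Proposition 4

Most of the work goes into the following lemma.

**Lemma 3.** *Let $K\ge2$ and $0<\varepsilon<1/(4K)$. There is a $\gamma>0$ such that, for all sufficiently large $n$, there are trees $C_1,\dots,C_K$ with the following property. For each $i$, a shuffle $u$ of any non-constant utility function satisfies*
$$u(C_i)\ge\max_{j\ne i}u(C_j)+\gamma\,\sigma(u)/\ln n\tag{4}$$
*with probability at least $(1-4K\varepsilon)/K$.*

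Several ingredients are adapted from elsewhere. The logarithmic handicaps below are suggested by the Gumbel-max trick, and the weights $1/b$ by precision sampling (Andoni et al., 2011). The exchange argument in Step 1 is modeled on Ta-Shma's (2015) proof of the isolation lemma. Step 2 is a chain argument in the manner of Erdős (1945).

*Proof.* Define the following constants, none of which depends on $n$:
$$m=\Big\lceil\frac2\varepsilon\Big\rceil,\quad M=m^K,\quad B=\Big\lceil\frac1{e^{-\varepsilon}-e^{-2\varepsilon}}\Big\rceil,\quad \eta=\frac{\varepsilon}{BM},\quad\kappa=\frac{\eta}{2(1+\ln(1/\varepsilon))}.$$
Assume $n\ge M/\varepsilon$, and put $L=\ln n$ and $N=\lfloor n/M\rfloor$.

**The trees.** Divide the outcomes into *full blocks* $1,\dots,N$ of size $M$, and put any leftovers in block $N+1$. Label the outcomes of full block $b$ as $(b,x)$, with $x\in\{1,\dots,m\}^K$. An *$i$-line* is a set of $m$ outcomes in one full block that differ only in the coordinate $x_i$. Define
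$$\theta_i(b,x)=\frac12-\frac{\ln b}{2L}+\frac{\varepsilon x_i}{2mL}\in[0,1].$$

- In the tree $P_i$, the agent names an outcome $(b,x)$ in a full block. With probability $1/2$ it gets that outcome. Otherwise it gets $\theta_i(b,x)\top+(1-\theta_i(b,x))\bot$.
- The tree $Q_i$ is the lottery giving $(b,x)$ probability $x_i/(bZ)$. The normalizing constant $Z$ is the same for all $i$, and $Z\le mM(1+\ln N)\le mML$.

Let $C_i=\frac12P_i+\frac12Q_i$.

Fix a non-constant utility function, and rescale it so that $\sigma=1$. Think of its $n$ values as written on distinct cards, which the shuffle deals to the outcomes. The *score* of a card in block $b\le N+1$ is its value minus $(\ln b)/(2L)$. Then
$$u(C_i)=\frac{\bar u}4+\frac18+\frac14\max_{(b,x)}\Big[\operatorname{score}(b,x)+\frac{\varepsilon x_i}{2mL}\Big]+\frac1{2Z}\sum_{(b,x)}\frac{x_i\,u(b,x)}b,\tag{5}$$
where the maximum and the sum range over full blocks.

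Fix $i$. Call a deal *good* if at least one of the following holds.

- **(I)** Some card in a full block is a *clear leader*: its score exceeds every other card's by at least $\varepsilon/(2L)$.
- **(II)** Some $i$-line, in a block $b$, holds two cards whose values differ by at least $\kappa b$.

**Step 1: The deal is good with probability at least $1-3\varepsilon$.** Call a card *high* if its value is at least $\max u-\frac12=\bar u+\frac12$.

*Case A: at most $\eta n$ cards are high.* The card of greatest value scores at least $\max u-\frac12$, so any top-scoring card is high. Break ties for top score by a fixed ordering of the cards. The expected number of high cards in blocks numbered at most $B$ is at most $BM\eta=\varepsilon$. So the event $T$, that the top scorer lies in a block $b>B$, has probability at least $1-\varepsilon$.

Transform each deal in $T$ as follows. Draw $V$ uniformly from $[0,1)$, and put $b'=\lceil(b-V)e^{-2\varepsilon}\rceil$. By the choice of $B$,
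$$1\le b'\le be^{-2\varepsilon}+1\le be^{-\varepsilon}<b,$$
so $b'$ is a full block. Exchange the top scorer with a uniformly random card in block $b'$. The top scorer's score rises by at least $\varepsilon/(2L)$, and no other score rises. It is therefore the clear leader of the new deal.

Now fix a deal with a clear leader in block $b'$. Any deal that can be transformed into it is recovered by exchanging that leader with a card in some block $b$. For each $b$ there are at most $M$ such deals. Each is transformed into the fixed deal with probability $p_b/M$, where
$$p_b=\Pr\big[\,e^{2\varepsilon}(b'-1)<b-V\le e^{2\varepsilon}b'\,\big].$$
The variable $b-V$ is uniform on $(b-1,b]$, and these intervals are disjoint, so $\sum_bp_b\le e^{2\varepsilon}$. Summing over deals with a clear leader gives $\Pr[T]\le e^{2\varepsilon}\Pr[\mathrm{(I)}]$. Hence
$$\Pr[\mathrm{(I)}]\ge(1-\varepsilon)e^{-2\varepsilon}\ge1-3\varepsilon .$$

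*Case B: more than $\eta n$ cards are high.* Over the card values $z$, the means of $(z-\bar u)^+$ and $(\bar u-z)^+$ are equal, and both are at least $\eta/2$. Let $z_0$ be a median value. Define a card's *deviation* to be $(z-z_0)^+$ if $z_0\le\bar u$, and $(z_0-z)^+$ otherwise. The mean deviation is at least $\eta/2$, and at least half the cards have deviation zero. A card with deviation $d$ differs in value from each of those by at least $d$.

Number the cards so that their deviations satisfy $d_1\ge\dots\ge d_n$, and put $b_j=\min(N,\lfloor d_j/\kappa\rfloor)$. Deal the cards in this order, stopping as soon as some card $j$ lands in one of the first $b_j$ blocks. If we have not stopped before card $j$, those blocks are still empty, because the $b_j$ are nonincreasing. So the probability of never stopping is at most
$$\prod_j\big(1-b_jM/n\big).$$
If $b_1=N$, the first factor is less than $M/n\le\varepsilon$. Otherwise $b_j\ge d_j/\kappa-1$ for every $j$, and the product is at most
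$$\exp\Big(-\sum_jb_j/n\Big)\le\exp\Big(1-\frac\eta{2\kappa}\Big)=\varepsilon .$$

Suppose we stop with card $j$ in block $b$. Then $d_j\ge\kappa b>0$, so no card of deviation zero has been dealt. The other $m-1$ places on this card's $i$-line are empty. The probability that none of them receives a card of deviation zero is at most $2^{1-m}\le2/m\le\varepsilon$. Thus $\Pr[\mathrm{(II)}]\ge1-2\varepsilon$.

**Step 2: Good deals rarely produce a near tie.** Condition on the set of cards on each $i$-line and on the placement of the leftover cards. This determines whether the deal is good. It also determines $u(C_j)$ for every $j\ne i$, by (5), because $b$ and $x_j$ are constant along $i$-lines. The orders of the cards along the lines remain independent and uniform.

Suppose the deal is good. Using only the information conditioned on, select a *special* card and at least $m/2$ *partners* on its line.

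- If (I) holds, take the clear leader, with all the other cards on its line as partners.
- Otherwise take a line witnessing (II). Each of its cards differs by at least $\kappa b/2$ from the line's greatest card or from its least card. So one of these two extreme cards differs by that much from at least $m/2$ cards. Make it special, and make those cards its partners.

Condition further on the positions of all other cards, and on the relative order of the partners along the line. More than $m/2$ equally likely deals remain, one for each place of the special card among its partners. The special card's value is either above all its partners' values or below them all. So these deals can be listed in such a way that each comes from the previous one by exchanging the special card with a partner, the more valuable of the two moving to a larger $x_i$.

Such an exchange lowers neither the maximum nor the sum in (5). If (I) holds, the leader attains the maximum in all these deals, since the terms $\varepsilon x_i/(2mL)$ differ by less than its lead. Each exchange then raises $u(C_i)$ by at least $\varepsilon/(8mL)$. In the other case, each exchange raises the last term of (5) by at least
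$$\frac1{2Z}\cdot\frac{\kappa b/2}{b}\ge\frac{\kappa}{4mML}.$$

Define $\gamma$ by $2\gamma=\min\big(\varepsilon/(8m),\,\kappa/(4mM)\big)$. The values of $u(C_i)$ in the remaining deals are at least $2\gamma/L$ apart. So at most one of them is at distance less than $\gamma/L$ from the fixed number $\max_{j\ne i}u(C_j)$. Together with Step 1, this gives
$$\Pr\Big[\big|u(C_i)-\max_{j\ne i}u(C_j)\big|<\gamma/L\Big]\le3\varepsilon+2/m\le4\varepsilon .$$

**Step 3: Each option is equally likely to win.** By a union bound over $i$, with probability at least $1-4K\varepsilon$ the best of the $K$ trees leads all the others by at least $\gamma/L$. Permuting the coordinates of $x$ is a permutation of outcomes, and it permutes the trees $C_i$ correspondingly. So the $K$ disjoint events (4) have equal probability, which proves the lemma. ∎

*Proof of Proposition 4.* Apply Lemma 3 with $\varepsilon/(4K)$ in place of $\varepsilon$. Let $G_i$ be the set of non-constant utility functions satisfying (4). These sets are disjoint. Every prior is a mixture of shuffles of non-constant functions, so each $G_i$ has probability at least $(1-\varepsilon)/K$.

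Let $p_{ai}$ be the position of $a$ in $R_i$, counting from 1 at the top, divided by $rK$. Then $\sum_ip_{ai}\le1$. In the tree $t_a$, chance blocks $C_i$ with probability $p_{ai}$, and blocks nothing with the remaining probability. The agent then chooses among the unblocked members of $C_1,\dots,C_K$. For $u\in G_i$,
$$u(t_a)=u(C_i)-p_{ai}\Big(u(C_i)-\max_{j\ne i}u(C_j)\Big).$$
If $R_i$ ranks $a$ above $a'$, then $p_{a'i}-p_{ai}\ge1/(rK)$. So
$$u(t_a)-u(t_{a'})\ge\frac{\gamma}{rK}\cdot\frac{\sigma(u)}{\ln n},$$
which is the required inequality with constant $\gamma/(rK)$. ∎
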